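# On the Power of Reformulation in Kelley's Cutting Plane Algorithm: One Constraint versus Polynomially Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serrano, Schwarz and Gleixner showed that the supporting hyperplane algorithm is Kelley's algorithm applied to a single constraint, the gauge of the feasible set. We ask how much better another reformulation can be. For continuous problems, we show that every convex body in $\mathbb R^n$, after an affine normalization, is described by polynomially many differentiable convex constraints on which Kelley's unmodified algorithm is polynomial in the dimension. Started from $[-\Lambda,\Lambda]^n$ with $\Lambda\ge 2^{\operatorname{poly}(n)}$, it has error at most $\varepsilon$ from iteration $\operatorname{poly}(n)\log(\Lambda/\varepsilon)$ on, for every linear objective and every choice of optimal LP solutions. None of the cuts is supporting. We bound iterations only, not the cost of evaluating the constraints. For $n\ge3$, no single convex constraint has this property in general. On one explicit body, every such constraint and every starting box admit a run, with adversarial ties, that has $(24\varepsilon)^{-(n-2)/2}$ consecutive iterates of error above $\varepsilon$.

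## 1 Introduction

We consider the problem
$$\max\{c^Tx : x\in C\},$$
where $c\ne0$ and $C\subset\mathbb R^n$ is compact and convex with $0$ in its interior. A *representation* of $C$ is a finite family of convex functions $g_j:\mathbb R^n\to\mathbb R$ with $C=\{x: g_j(x)\le0\text{ for all }j\}$.

Kelley's algorithm [12] starts from a box $P_0\supseteq C$. In iteration $k$ it takes a maximizer $x_k$ of $c^Tx$ over $P_k$. It then forms $P_{k+1}$ by adding, for every violated constraint, a *gradient cut*
$$g_j(x_k)+v^T(x-x_k)\le0,\qquad v\in\partial g_j(x_k).$$
A *run* is any sequence obtained in this way, whichever maximizers and subgradients are chosen.

To compare representations, we measure the *error* of $x_k$ by $\varphi_C(x_k)-1$, where $\varphi_C$ is the gauge of $C$. If the error is at most $\varepsilon$, then $x_k/(1+\varepsilon)$ is feasible and optimal up to a factor $1+\varepsilon$.

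Serrano, Schwarz and Gleixner [20] observed that the extended supporting hyperplane algorithm (ESH) [13, 21] is Kelley's algorithm for the representation $\varphi_C-1$. This makes the representation a design parameter. Their choice aggregates all constraints into one and makes every cut supporting. The best worst-case guarantee we find comes from doing the opposite on both counts.

**Example 1.** Let $f\ge0$ be convex and differentiable outside its zero set. The function $f^N$ has the same zero set, and its cut at $\bar x$ is
$$f(\bar x)/N+\nabla f(\bar x)^T(x-\bar x)\le0.$$
For the unit disc, $f=(|x|-1)_+$ and $\bar x=(2,0)$, this is $x_1\le2-1/N$, whereas the gauge gives $x_1\le1$. One such cut achieves little. Several of them, with slightly different normals, form a cone with apex near $\bar x$. If $c$ lies well inside the cone of these normals, the next LP solution cannot be far from $\bar x$.

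Our main result, Theorem 7, builds such a stabilization into the representation. Every body with $B\subseteq C\subseteq nB$, where $B$ is the unit ball, has $\operatorname{poly}(n)$ differentiable convex constraints with the following property. For all $c$ and all $\Lambda\ge2^{\operatorname{poly}(n)}$, every run from $[-\Lambda,\Lambda]^n$ has error at most $\varepsilon$ from iteration $\operatorname{poly}(n)\log(\Lambda/\varepsilon)$ on. By John's theorem, every convex body has an affine image in this position. The constraints depend on $C$ alone, and not on $c$, $\varepsilon$ or $\Lambda$.

Three lower bounds complement this.

- For $n\ge3$, there is a body on which no single convex constraint gives such a guarantee, whatever the box (Theorem 3). The proof uses adversarial tie-breaking.
- For $n\ge25$, there are polytopes on which the ESH needs $2^{n-1}-1$ iterations for every interior point and a suitable objective, although every LP has a unique solution (Proposition 5).
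- On the ball, no differentiable representation improves the dependence on $\varepsilon$ by more than a factor $\log\log(1/\varepsilon)$ (Proposition 6).

**Overview of the paper.** Section 2 discusses earlier work. Section 3 determines the functions whose cuts always support, and Section 4 proves the lower bounds. Section 5 constructs the functions used in the main theorem, which is proved in Section 6.

**Notation and definitions.** We write $|\cdot|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $h_C$ for the support function of $C$. Constants in $O(\cdot)$ are absolute. A cap of angular radius $\vartheta\le\pi/2$ covers at most a fraction $\frac12\sin^{j-1}\vartheta$ of a sphere in $\mathbb R^j$.

## 2 Literature review

The algorithm is due to Kelley [12] and to Cheney and Goldstein [5]. Nemirovski's example, see [11, Chapter XV] and [17, Section 3.3.2], shows that it can take exponentially many iterations on a particular function. That example exploits ties on a flat LP face and counts spherical caps. The second half of the proof of Theorem 3 uses the same idea. The new part is that such a face can be reached for every function and every box.

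The usual remedy is to change the algorithm, as in level methods [14] or the variant of Drori and Teboulle [8]. Dadush et al. [7] note the lack of general quantitative guarantees for the unmodified loop. Chandrasekaran, Végh and Vempala [4] obtain a polynomial cutting plane method for perfect matchings by controlling which cuts are added and dropped. We know of no published bound that is polynomial in $n$, covers all convex bodies, and changes only the constraint functions.

Such a bound is impossible with integer variables. Hijazi, Bonami and Ouorou [10] give a ball that contains no $0/1$ point, yet every valid inequality removes at most one of these points.

Our tools have known sources. The estimates of Section 5.1 follow the analysis of the universal and entropic barriers [18, 3]. Section 5.2 adapts padded decompositions obtained from the local lemma [9] and exponential shifts [15]. The counter in Proposition 5 is related to lexicographic cutting planes [6].

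## 3 Characterization of functions whose cuts always support

Theorem 1 of [20] decides when the cut at a given point is supporting. Requiring this at all points leaves only distance functions, also called minimal time functions [16].

**Proposition 2.** *Let the single function $g$ represent $C$. All gradient cuts of $g$ at points outside $C$ support $C$ if and only if*
$$g(x)=\min_{y\in C}\sigma(x-y)\qquad(x\notin C)$$
*for a finite sublinear function $\sigma$ that is positive away from $0$.*

*Proof.* Let $f=g_+$. Its conjugate satisfies $f^*\ge h_C$, and the cut with subgradient $v$ is $v^Tx\le f^*(v)$. If $x\in C$ and $v\in\partial f(x)$, then $f^*(v)=v^Tx\le h_C(v)$. So all cuts support exactly when $f^*=h_C$ on the range of $\partial f$.

($\Rightarrow$) This range contains the relative interior of $\operatorname{dom}f^*$. Taking limits along segments [19, Theorems 23.4 and 7.5] shows that $f^*=h_C$ on the closure $V$ of $\operatorname{dom}f^*$. Hence $f(x)=\sup_{v\in V}(v^Tx-h_C(v))$. The set $V$ contains $0$, and it is bounded because $f$ is finite and $C$ is bounded. The minimax theorem gives the formula with $\sigma=h_V$. If $\sigma$ vanished at a nonzero vector, $C$ would contain a ray.

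($\Leftarrow$) By the conjugacy rule for infimal convolutions [19, Theorem 16.4], $f^*=h_C$ on $\operatorname{dom}f^*$. ∎

The gauge reformulation is the case $\sigma=\varphi_C$.

## 4 Lower bounds

### 4.1 A single constraint

Let $C_*=[-1,1]^n\cap\frac{\sqrt5}2B$. Each of its $2n$ flat faces is a ball of radius $1/2$.

**Theorem 3.** *Let $n\ge3$, let the single convex function $g$ represent $C_*$, and let $P_0\supseteq C_*$ be any box. There is $c\in\{\pm e_1,\dots,\pm e_n\}$ with the following properties.*

*(a) For every $\varepsilon\in(0,1/24]$, some run has at least $(24\varepsilon)^{-(n-2)/2}$ consecutive iterates of error greater than $\varepsilon$.*

*(b) Suppose that $g$ takes a negative value, or that all its cuts support $C_*$. Then there is $H=H(g,P_0)$ such that, for all small $\varepsilon$, some run begins with at least $(H\varepsilon)^{-(n-2)/2}$ iterates of error greater than $\varepsilon$.*

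*Proof.* The idea is to choose $c$ so that $g$ can be made to produce only cuts parallel to $c$, until the LP face is almost a face of $C_*$.

*First phase.* Let $\bar x$ minimize $g$ over $\partial P_0$. By symmetry, assume that $\bar x$ lies on the upper facet $x_n=t_0$ of $P_0$. Take $c=e_n$ and write $x=(z,t)$. If $g(\bar x)\le0$, then $t_0=1$ and this phase is empty.

Otherwise $\{g\le g(\bar x)\}\subseteq P_0$. Indeed, a point of this set outside $P_0$, joined to $0$, would give a point of $\partial P_0$ with a smaller value.

The function $G(t)=\min_zg(z,t)$ is convex, with $G(1)\le0$ and $G(t)>0$ for $t>1$. For $1<t\le t_0$ we have $G(t)\le G(t_0)\le g(\bar x)$. So a minimizer $x(t)=(z,t)$ lies in $P_0$. Moreover, $G'e_n\in\partial g(x(t))$ for every $G'\in\partial G(t)$.

We choose $x_k=x(t_k)$ and such a subgradient $G_k'e_n$. Then
$$P_{k+1}=P_0\cap\{t\le t_{k+1}\},\qquad t_{k+1}=t_k-G(t_k)/G_k'\ge1.$$
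Since $G(t_k)\le G_0'(t_k-t_{k+1})$, the sequence $t_k$ reaches $1$ or converges to it.

*Second phase.* Fix $\delta\in(0,1/8]$ and let $\Sigma=\{z:|z|=\frac12+\delta\}$. The compact set $\Sigma\times[1,t_0]$ lies in $P_0\setminus C_*$. Hence there is $\eta>0$ such that each of its points has distance at least $\eta$ from the hyperplane of each of its gradient cuts.

Stop the first phase at any $k$ with $\beta:=t_k-1\le\eta/2$. Let $w^Tz+\alpha t\le b$, with $|(w,\alpha)|=1$, be a cut generated at a point of $\Sigma\times\{1+\beta\}$. Validity for the top face gives $b\ge\alpha+|w|/2$. Therefore $\eta\le|w|\delta+\beta$, so $w\neq0$ and $\beta\le|w|\delta$. At height $1+\beta$, the cut thus keeps every $z$ with
$$w^Tz\le|w|(\tfrac12-\delta).$$
It removes from $\Sigma$ at most a cap with $\sin^2\vartheta=2\delta/(\frac12+\delta)^2\le8\delta$.

As long as a point of $\Sigma\times\{1+\beta\}$ survives, it is LP optimal. So we can choose at least $(8\delta)^{-(n-2)/2}$ consecutive iterates there. They satisfy $\varphi_{C_*}^2\ge1+4\delta/5$, so their error exceeds $\varepsilon$ if $\delta\ge3\varepsilon$. Taking $\delta=3\varepsilon$ proves (a).

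In (b), $g$ is at least a positive multiple of the distance to $C_*$ outside $C_*$. This follows from convexity in the first case and from Proposition 2 in the second. Points of $\Sigma\times[1,t_0]$ have distance at least $\delta/3$ from $C_*$, and subgradients are bounded on $P_0$. So we may take $\eta=\delta/H_0$, with $H_0\ge2$ independent of $\delta$. Put $\delta=2H_0\varepsilon$ and switch phases at the first $k$ with $t_k\le1+\varepsilon$. All earlier iterates have error greater than $\varepsilon$. ∎

**Remark 4.** For $P_0=[-1,1]^n$ the first phase is empty, and the cap count applies to any valid cuts. Every representation with $m$ constraints then has a run that begins with $(24\varepsilon)^{-(n-2)/2}/m$ iterates of error above $\varepsilon$. A positive result for all runs therefore needs some room between $C$ and the box.

### 4.2 The gauge without ties

On a polytope, the ESH with interior point $z$ adds one or more of the inequalities active where the segment $[z,x_k]$ leaves $C$. These are the inequalities that maximize the violation at $x_k$ divided by the slack at $z$.

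**Proposition 5.** *Let $n\ge25$, $\Lambda\ge6$ and $\delta=1/(100n^3\Lambda)$. There is a polytope $B\subseteq C\subseteq nB$ such that every interior point admits an open set of objectives on which the ESH, started from $[-\Lambda,\Lambda]^n$, behaves as follows. Its first $2^{n-1}-1$ iterates are unique LP optima and have error at least $\delta/2$.*

*Proof.* Let $C$ consist of the points $(x,y)\in[-5,5]^{n-1}\times[-1,1]$ with
$$|y|+\delta|S|\Big(1-2\sum_{i\in S}(5-|x_i|)\Big)\le1\qquad\text{for all nonempty }S\subseteq\{1,\dots,n-1\},$$
where the absolute values are expanded into linear inequalities. By symmetry, assume $z\le0$. Take $c_n=1$, $c_i>\sum_{j<i}c_j$ for $i<n$, and $\sum_{i<n}c_i<\delta$.

The first iterate is $(\Lambda,\dots,\Lambda)$. The segment from $z$ meets $y=1$ at a point with all $x_i\in(-4,2)$, so the first cut is $y\le1$.

While an iterate has $y=1$ and some $x_i=\Lambda$, the segment leaves $C$ within $10/11$ of its length, hence at height at most $10/11$. The inequalities containing $+y$ are inactive there, and the iterate satisfies those containing $-y$. So the cuts are bounds $x_i\le5$, until all of these are present.

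Now put $\xi_i=2(5-x_i)\ge0$ and $h=1-y\ge0$. The LP minimizes $h+\frac12\sum c_i\xi_i$. Order the subsets of $\{1,\dots,n-1\}$ as binary numbers, with large indices most significant. We claim that the iterates are $h=0$, $\xi=\mathbf 1_U$, for all $U$ in this order.

At such a point, the violated inequalities are those with positive signs and $S\subseteq U^c$. Their violation is $\delta|S|$, and their slack at $z$ lies in $[1-z_n,\,1-z_n+20\delta n^2]$. So the cut is the one with $S=U^c$.

Suppose that the cuts for all $T<U$ are present. The point $(0,\mathbf 1_U)$ satisfies them, since $U\not\subseteq T$. For each $i\in U$, one of them implies
$$\xi_i+\sum_{j>i,\ j\notin U}\xi_j\ge1-h/\delta.$$
Multiply by $c_i$ and add. Since $c_j>\sum_{i<j}c_i$ and $\sum c_i<\delta$, this shows that $(0,\mathbf 1_U)$ is the unique optimum.

Finally, for $U^c\ne\emptyset$ the iterate violates by at least $\delta$ an inequality whose right-hand side is at most $2$. The earlier iterates have error at least $1/5$. ∎

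### 4.3 The dependence on the accuracy

**Proposition 6.** *Let $n\ge2$ and let $m$ differentiable functions represent $B$. For every box and every $k$, there is an objective for which $x_k$ has error at least $\frac12(2n+km)^{-4(k+1)}$.*

*Proof.* If vertices are chosen, there are at most $V=(2n+km)^{n(k+1)}$ possible sequences $x_0,\dots,x_k$. For almost all unit vectors $c$, these iterates are unique optima and lie outside $B$. We have $c^Tx_k\ge1$. So a point $x_k$ of error at most $\varepsilon$ serves only a cap of objectives with $\sin^2\vartheta\le2\varepsilon$. The largest error $\varepsilon$ therefore satisfies $V(2\varepsilon)^{(n-1)/2}\ge1$. ∎

## 5 The penalty function

The rest of the paper proves the following result.

**Theorem 7.** *There is an absolute constant $\nu$ such that, for $n\ge2$, every convex body with $B\subseteq C\subseteq nB$ has a representation by at most $n^\nu$ differentiable convex functions with the following property. Let $\Lambda\ge2^{n^\nu}$, $c\ne0$ and $0<\varepsilon\le1$. Every run from $[-\Lambda,\Lambda]^n$ satisfies*
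$$\varphi_C(x_k)\le1+\varepsilon\qquad\text{for all }k\ge n^\nu\log(\Lambda/\varepsilon).$$

### 5.1 Local norms

Let $u$ be uniformly distributed on the polar body $K$ of $C$, so that $B/n\subseteq K\subseteq B$. Put
$$p=n+4,\qquad s=(u^Tx-1)_+,\qquad I_k(x)=\mathbb E\,s^k,\qquad F=I_p.$$
The function $F$ is of class $C^3$ and vanishes exactly on $C$. The function $F^{1/p}$ is convex and $1$-Lipschitz, so $F(x)^{1/p}\le|x|$. For $x\in X:=\mathbb R^n\setminus C$, define
$$\gamma(x)=\varphi_C(x)-1,\qquad a(x)=\frac{\nabla F(x)}{F(x)},\qquad\kappa(x)=a(x)^Tx,\qquad\|d\|_x^2=\frac{d^T\nabla^2F(x)\,d}{F(x)}.$$

**Lemma 8.** *There are absolute constants $A\ge1$ and $r\in(0,1)$ such that the following hold for all $x\in X$ and all $d$.*

*(a) $|a(x)^Td|\le2\|d\|_x$, $\ p\le\kappa(x)\le p(1+2/\gamma(x))$, and $\|x\|_x\le2\kappa(x)$.*

*(b) If $t=\|y-x\|_x\le r$, then $y\in X$ and, for $d\neq0$, the ratios $F(y)/F(x)$ and $\|d\|_y/\|d\|_x$ lie in $[\frac12,2]$. Moreover,*
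$$|(a(y)-a(x))^Td|\le At\|d\|_x,\qquad\kappa(y)\le(1+At)\kappa(x).$$

*(c) $F(x)^{1/p}\ge\gamma\min\{\gamma,1\}/(16n)$. If $|x|\ge2n$, then*
$$\gamma(x)\ge\frac{|x|}{2n},\qquad F(x)^{1/p}\ge\frac{|x|}{32n^2},\qquad\|d\|_x\le\frac{4np|d|}{|x|}.$$

*(d) $F(y)\le2F(x)$ implies $|y|\le64n^2|x|$. Moreover, $|d|\le65n^2|x|\,\|d\|_x/r$.*

*Proof.* Let $u^*\in K$ attain $\max_{u\in K}u^Tx=1+\gamma$, and put $K_t=u^*+t(K-u^*)$. The integral of $s^{k+1}$ over $K_t$ is nondecreasing in $t\in(0,1]$. Substituting and differentiating at $t=1$ gives $(n+k+1)I_{k+1}\ge(k+1)\gamma I_k$. Since also $s\le\gamma$,
$$\tfrac12\gamma I_k\le I_{k+1}\le\gamma I_k\qquad(k\ge n).\tag{1}$$

(a) The first bound is the Cauchy–Schwarz inequality. The others follow from (1), because $\kappa=p(1+I_{p-1}/I_p)$ and $\|x\|_x^2\le p^2(1+\gamma)^2I_{p-2}/I_p$.

(b) Let $\mathbb E'$ refer to the log-concave probability density proportional to $s^{p-2}$ on $K$. By (1), $\mathbb E'(u^Td)^2\le2\gamma^2\|d\|_x^2/p^2$. By Cauchy–Schwarz,
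$$|D^3F(x)[d,d,h]|\le p^3(I_{p-2}I_{p-4})^{1/2}\big(\mathbb E'(u^Td)^4(u^Th)^2\big)^{1/2}.$$
Borell's lemma [2] implies that, under any log-concave probability measure, the $L^6$ norm of a linear form is at most an absolute multiple of its $L^2$ norm. Together with Hölder's inequality and (1), it gives
$$|D^3F(x)[d,d,h]|=O(1)\,F(x)\,\|d\|_x^2\|h\|_x.$$

Along $x_\lambda=x+\lambda h$, the derivatives of $\log F$ and $\log\|d\|_{x_\lambda}$ are therefore $O(\|h\|_{x_\lambda})$. Taking $d=h$ shows that $1/\|h\|_{x_\lambda}$ has bounded derivative. For small $r$ and $\|h\|_x\le r$, we get $\|h\|_{x_\lambda}\le2\|h\|_x$ on $[0,1]$. So $\log F$ stays bounded, the segment stays in $X$, and the bounds on the ratios follow.

The derivative of $a(x_\lambda)^Td$ is at most $5\|d\|_{x_\lambda}\|h\|_{x_\lambda}$ in absolute value, which gives the bound on $a$. For $\kappa$, apply (a) to
$$\kappa(y)-\kappa(x)=(a(y)-a(x))^Tx+a(y)^T(y-x).$$

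(c) We have $|x|\le n(1+\gamma)$. For $t=\gamma/(4n(1+\gamma))$, it follows that $s\ge\gamma/2$ on $K_t$. Hence $F\ge(\gamma/2)^pt^n\ge(\gamma t/2)^p$. This gives the bounds on $F$ and $\gamma$. Finally, (1) gives $\|d\|_x\le2p|d|/\gamma$.

(d) The first claim follows from (c), $F(x)^{1/p}\le|x|$ and $|x|>1$. For the second, apply it to $y=x+rd/\|d\|_x$, using (b). ∎

### 5.2 Tilting the gradient

We need a few functions whose gradients span all directions robustly. This must hold at every point of $X$, however close to $C$.

**Lemma 9.** *There are $O(n^2\log n)$ smooth functions $\psi_j:X\to[-1,1]$ and a number $\mu\in(0,1]$ with $1/\mu=O(n^{9/2})$ such that, for all $x\in X$ and all $d$,*
$$\mu\|d\|_x\le\max_j|\nabla\psi_j(x)^Td|\le\|d\|_x,\qquad|d^T\nabla^2\psi_j(x)\,d|\le\|d\|_x^2.$$

*Proof.* The idea is to glue together local coordinate systems. We do this in several ways, so that at each point one of the gluings is dominated by a single system.

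*A net.* Let $\ell=r/20$. Choose a maximal set $Z\subset X$ for which the ellipsoids $\{x:\|x-z\|_z<\ell/5\}$, $z\in Z$, are disjoint. It is countable. Put $q_z(x)=\|x-z\|_z^2/\ell^2$.

By maximality and Lemma 8(b), every $x\in X$ has some $z$ with $q_z(x)\le1$. Comparing volumes in the norm $\|\cdot\|_x$ shows that at most $H=600^n$ points $z\in Z$ satisfy $\|x-z\|_z\le r$.

*Random shifts.* Let $\lambda=\log(8H)$ and $\delta=1/(8\lambda)$. Let $t_z=\min\{\xi_z,1\}$, where the $\xi_z$ are independent exponential variables of rate $\lambda$. The *score* of $z$ at $y$ is $t_z-q_z(y)$. Call $y$ *isolated* if, among the $z$ with $q_z(y)\le9$, one score exceeds all others by at least $\delta$.

Ignore the truncation at $1$ for a moment. By memorylessness, the probability that $z$ leads by $\delta$ is at least $e^{-\lambda\delta}$ times the probability that it leads. Summing over $z$ and accounting for the truncation, $y$ is isolated with probability at least $e^{-\lambda\delta}-He^{-\lambda}\ge3/4$.

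For each $z$, choose a $(\delta\ell/100)$-net $Y_z$ of $\{q_z\le1\}$ in the norm $\|\cdot\|_z$, with at most $(300/\delta)^n$ points. Take $M$ independent copies of the shifts. A point $y\in\bigcup_zY_z$ is isolated in none of them with probability at most $4^{-M}$.

This event involves at most $H$ indices $z$. An index $z$ is involved for a point of $Y_{z'}$ only if $\|z-z'\|_{z'}\le13\ell\le r$. So each event shares variables with at most $H^2(300/\delta)^n=n^{O(n)}$ events.

The local lemma [1] states that finitely many events of probability at most $\pi_0$, each independent of all but $k$ others, can be avoided if $e\pi_0(k+1)\le1$. It applies with $M=O(n\log n)$. Being isolated in some copy is a closed condition on the shifts. By compactness of $[0,1]^{Z\times\{1,\dots,M\}}$, we can fix the shifts so that every point of $\bigcup_zY_z$ is isolated in some copy.

Now let $x\in X$, choose $z_0$ with $q_{z_0}(x)\le1$, and let $y\in Y_{z_0}$ be nearest to $x$. Whenever $\min\{q_z(x),q_z(y)\}\le9$, we have $\|x-y\|_z\le\delta\ell/25$, and so $|q_z(x)-q_z(y)|\le\delta/4$. The leader at $y$ has score at least $-1$, hence $q_z(y)\le2$. We conclude:

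(∗) In some copy, there is $z$ with $q_z(x)\le3$ whose score at $x$ exceeds by at least $\delta/2$ that of every other $z'$ with $q_{z'}(x)\le4$.

*Gluing.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$. Choose vectors $o_{z,1},\dots,o_{z,n}$ with $\|d\|_z^2=\sum_i(o_{z,i}^Td)^2$. For each copy and a parameter $b\ge\log H$, put
$$E_z=e^{b(t_z-q_z)},\qquad w_z=\chi(q_z)E_z,\qquad S=\sum_zw_z,\qquad\tilde\psi_i(x)=\frac1S\sum_zw_z\,o_{z,i}^T(x-z).$$
The sums are locally finite.

We have $S\ge e^{-b}$, and the $E_z$ with $3\le q_z\le4$ sum to at most $He^{-2b}\le S$. Thus $\sum_{q_z\le4}E_z\le2S$. In the norm $\|\cdot\|_x$, the $k$-th derivative of $w_z$ is $O(b^kE_z)$ for $k\le2$. By the quotient rule, the $k$-th derivative of $\tilde\psi_i$ is $O(b^k)$.

For the copy and the index $z$ in (∗), the other $E_{z'}$ with $q_{z'}\le4$ sum to at most $He^{-b\delta/2}S$. Write
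$$\tilde\psi_i-o_{z,i}^T(x-z)=\frac1S\sum_{z'\ne z}w_{z'}\big(o_{z',i}^T(x-z')-o_{z,i}^T(x-z)\big).$$
The derivative of this expression is $O(bHe^{-b\delta/2})$. This is at most $1/(4\sqrt n)$ if $b$ is a large absolute multiple of $n^2$. Since $\max_i|o_{z,i}^Td|\ge\|d\|_x/(2\sqrt n)$, we obtain
$$\max_i|\nabla\tilde\psi_i(x)^Td|\ge\|d\|_x/(4\sqrt n).$$
Dividing all $nM$ functions by a large absolute multiple of $b^2$ finishes the proof. ∎

## 6 Convergence proof

### 6.1 The representation

We fix the following parameters, in this order:
$$\rho=\frac1{1200A},\qquad\Delta_0=\Big(\frac{\rho\mu r}{24A}\Big)^2,\qquad\Delta_1=p\log(32n^3),\qquad\theta=\frac1{1024n^5},\qquad\eta=\frac\theta{8n},\qquad L=\frac2\eta,$$
$$\alpha_0=\frac1{10^5n^4pL},\qquad\tau=\frac{\alpha_0\Delta_0}{16},\qquad R=\frac{4n}{\theta\tau},\qquad D=\max\Big\{\frac6{\rho\mu},\frac{8np}\theta\Big\},$$
$$Q_1=\frac{2080n^4LD}r,\qquad Q=16D^2+2p^2Q_1^2,\qquad N=\Big\lceil\frac{Q+9}{\tau\rho r}\Big\rceil.$$
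Each of them, and its reciprocal, is bounded by a polynomial in $n$.

Let $W$ be the union of $\eta$-nets of the unit circles in all two-dimensional coordinate planes, so that $|W|=O(n^2/\eta)$.

**Lemma 10.** *If $\xi,\zeta$ are unit vectors with $|\xi+\zeta|\ge\theta/2$, then some $w\in W$ satisfies $w^T\xi\ge\eta$ and $w^T\zeta\ge\eta$.*

*Proof.* The segment $[\xi,\zeta]$ has distance at least $\theta/4$ from $0$. The parts of it on which the $i$-th coordinate is below $2\eta$ in absolute value are $n$ intervals with no common point. By Helly's theorem on the line, two of them are disjoint. The projection of the segment to that coordinate plane has distance at least $2\eta$ from $0$. Approximate the direction of its nearest point by an element of $W$. ∎

Let $\mathcal F$ consist of the functions
$$F^{1/2},\qquad Fe^{\pm\rho\psi_j}\ \ (\text{extended by }0\text{ on }C),\qquad f_w=F+L^p(w^Tx-R)_+^p\ \ (w\in W).$$
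**The representation is $\{f^N:f\in\mathcal F\}$.** The functions $f_w$ control the iterates far from $C$, and the tilted functions control them afterwards.

Each $f\in\mathcal F$ is nonnegative and vanishes exactly on $C$. It is differentiable, since near $C$ it is at most a multiple of the squared distance to $C$. The functions $F^{1/2}$ and $f_w$ are convex. For $f=Fe^{\pm\rho\psi_j}$, Lemmas 8(a) and 9 give
$$0\le(1-5\rho)\|d\|_x^2\le\frac{d^T\nabla^2f(x)\,d}{f(x)}\le2\|d\|_x^2\qquad(x\in X).\tag{2}$$
On any line, $f$ is thus nonnegative, continuous, zero on an interval (possibly empty), and convex on each remaining piece. So it is convex.

At $x\in X$ all constraints are violated. By Example 1, the point $x+d/N$ satisfies the cuts generated at $x$ if and only if $\nabla\log f(x)^Td\le-1$ for all $f\in\mathcal F$. With $a=a(x)$, these conditions read
$$a^Td\le-2,\qquad a^Td+\rho|\nabla\psi_j(x)^Td|\le-1,\qquad\nabla\log f_w(x)^Td\le-1.\tag{3}$$

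### 6.2 One step

Normalize $|c|=1$. Let $P_0=[-\Lambda,\Lambda]^n$ with
$$\Lambda\ge2^{k_0}LR,\qquad k_0=\lceil N\Delta_1/\tau\rceil.$$

For a point $x$ with $v:=c^Tx>h_C(c)$, let $y$ minimize $F$ over $\{y:c^Ty\ge v\}$. Then $y\in X$, $c^Ty=v$ and $a(y)=\kappa(y)c/v$. These minimizers form the central path of $F$. Define
$$\Delta=\Delta(x)=\log\frac{F(x)}{F(y)}\ge0,\qquad\omega=\frac{\kappa(y)}{\kappa(x)}.$$
Call $x$ *good* if $x\in P_0$, $v>h_C(c)$, and either

- $\Delta\le\Delta_0$, or
- $\Delta\le\Delta_1$ and $|x|\ge LR$.

A *step* at $x$ is a vector $d$ that satisfies (3) and $x+d/N\in P_0$. It is *optimal* if it maximizes $c^Td$. Earlier cuts are ignored for now.

**Lemma 11.** *(a) If $\Delta\le\Delta_0$, then $\|y-x\|_x\le12\sqrt\Delta$ and $\omega\le1+12A\sqrt\Delta$. Moreover, $|(a(y)-a(x))^Td|\le\frac12\rho\mu\|d\|_x$ for all $d$.*

*(b) If $\Delta\le\Delta_1$ and $|x|\ge2n$, then $v\ge\theta|x|$.*

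*Proof.* (a) If $c^Th=0$ and $\|h\|_y\le r$, Taylor's formula and Lemma 8(b) give $F(y+h)\ge F(y)(1+\|h\|_y^2/16)$. The function $F$ is nondecreasing along the ray from $y$ through $x$, and $e^\Delta-1\le2\Delta<r^2/16$. Hence $\|x-y\|_y\le r$ and $\|x-y\|_y^2\le32\Delta$. So $\|y-x\|_x\le12\sqrt\Delta\le r$, and Lemma 8(b) gives the rest.

(b) By Lemma 8(c), $v\ge F(vc)^{1/p}\ge F(y)^{1/p}\ge F(x)^{1/p}/(32n^3)\ge\theta|x|$. ∎

The next lemma exhibits a step that loses little objective value, because it moves towards the central path.

**Lemma 12.** *At a good point $x$, there is a step $d^\circ$ with $c^Td^\circ=-\beta v/\kappa(x)$, where $0<\beta\le2$ and $\beta\omega\le3$. If $\Delta\ge\Delta_0/2$, then also $\beta\omega\le2-2\tau$.*

*Proof.* For $\alpha\ge0$ chosen below, put
$$\beta=2-\alpha(1-e^{-\Delta}),\qquad d^\circ=-\frac{\beta}{\kappa(x)}\,x+\alpha(y-x).$$
The formula for $c^Td^\circ$ holds because $c^Ty=v$. Convexity gives $a^T(y-x)\le e^{-\Delta}-1$, so $a^Td^\circ\le-2$.

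In both cases below, $\beta\in[\frac32,2]$ and $\alpha\|y-x\|_x\le1/(2\rho)$. Then $\|d^\circ\|_x\le4+1/(2\rho)\le1/\rho$ by Lemma 8(a). This gives the first two conditions in (3). It remains to check the third condition, the box, and the bounds on $\beta\omega$.

*Case $|x|\le R$.* Here $\Delta\le\Delta_0$. Take $\alpha=1/(24\rho\sqrt\Delta)$, or $\alpha=0$ if $\Delta=0$. Lemma 11(a) gives the required bound on $\alpha\|y-x\|_x$, and $\beta\ge\frac32$ because $\sqrt{\Delta_0}\le12\rho$.

The third condition holds because $\nabla\log f_w(x)=a$. Since $\|d^\circ/N\|_x\le r$, Lemma 8(b),(d) give $|x+d^\circ/N|\le64n^2R\le\Lambda$. Finally,
$$\beta\omega\le\Big(2-\frac{\sqrt\Delta}{48\rho}\Big)\big(1+12A\sqrt\Delta\big)\le2-\sqrt\Delta,$$
which implies both claims.

*Case $|x|>R$.* Take $\alpha=\alpha_0$, so that $\beta\ge1.9$. Lemma 8 gives
$$|y-x|\le65n^2|x|,\qquad\|y-x\|_x\le260n^3p,\qquad\kappa(x)\le1.1p.$$
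The function $f_w^{1/p}$ is $(L+1)$-Lipschitz, so $|\nabla\log f_w(x)|\le64n^2pL/|x|$. Also $\nabla\log f_w(x)^Tx\ge p$, because each summand $f$ of $f_w$ satisfies $\nabla f^Tx\ge pf$. Therefore
$$\nabla\log f_w(x)^Td^\circ\le-\frac{1.9}{1.1}+4160n^4pL\alpha_0\le-1.$$
The box is respected, since
$$\|x+d^\circ/N\|_\infty\le\Big(1-\frac1{pN}\Big)\Lambda+\frac{65n^{5/2}\alpha_0}{N}\Lambda\le\Lambda.$$
By Lemma 11(b), $|y|\ge v\ge\theta R\ge2n$. Lemma 8(a),(c) then give $\omega\le1+4n/(\theta R)=1+\tau$. Hence
$$\beta\omega\le2+2\tau-\alpha_0(1-e^{-\Delta}).$$
If $\Delta\ge\Delta_0/2$, the subtracted term is at least $\alpha_0\Delta_0/4=4\tau$. ∎

Every optimal step $d$ satisfies $c^Td\ge c^Td^\circ$. Since $a(y)=\kappa(y)c/v$, we obtain
$$c^Td\ge-v,\qquad a(y)^Td\ge-\beta\omega\ge-3.\tag{4}$$

**Lemma 13.** *Every optimal step $d$ at a good point satisfies $\|d\|_x\le D$.*

*Proof.* Suppose that $\Delta\le\Delta_0$. By (3), (4) and Lemmas 9 and 11(a),
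$$\rho\mu\|d\|_x\le-a^Td\le3+\tfrac12\rho\mu\|d\|_x,$$
so $\|d\|_x\le6/(\rho\mu)$.

Otherwise $|x|\ge LR$ and $v\ge\theta|x|$. Assume that $|d|\ge2|x|/\theta$. Then (4) gives $c^T(x/|x|+d/|d|)\ge\theta/2$. Lemma 10 provides $w\in W$ with $w^Tx\ge\eta|x|$ and $w^Td\ge\eta|d|$. Thus $w^Tx-R\ge|x|/L$. Using $|\nabla F(x)|\le p|x|^{p-1}$, we get
$$\nabla f_w(x)^Td\ge p|x|^{p-1}|d|\,(L\eta-1)>0,$$
contrary to (3). So $|d|<2|x|/\theta$, and Lemma 8(c) gives $\|d\|_x\le8np/\theta$. ∎

**Proposition 14.** *Let $d$ be an optimal step at a good point $x$, and let $x^+=x+d/N$. Then $c^Tx^+>h_C(c)$, $\ c^Tx^+\ge v/2$, and*
$$f(x^+)\le\Big(1-\frac2{3N}\Big)f(x)\quad(f\in\mathcal F),\qquad\Delta(x^+)\le\max\Big\{\Delta_0,\ \Delta(x)-\frac\tau N\Big\}.$$

*Proof.* We first show that, for $f=F$, $f=Fe^{\pm\rho\psi_j}$ and $f=f_w$,
$$f(x^+)\le f(x)\Big(1+\frac{\nabla\log f(x)^Td}N+\frac Q{N^2}\Big).\tag{5}$$
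Since $\|d/N\|_x\le r$, Lemma 8(b) applies on $[x,x^+]$. Together with (2), it bounds $d^T\nabla^2f\,d$ on this segment by $32D^2f(x)$ for the first two kinds of function.

For $f_w$, we must also treat $\phi=L^p(w^Tx-R)_+^p$. If $|x|<2n$, the segment lies in $128n^3B\subseteq RB$ by Lemma 8(d), so $\phi$ vanishes on it. Otherwise, Lemma 8(c),(d) give $L|d|\le Q_1f_w(x)^{1/p}$. As $N\ge pQ_1$, we have $\phi^{1/p}\le(1+1/p)f_w(x)^{1/p}$ on the segment. Hence $d^T\nabla^2\phi\,d\le3p^2Q_1^2f_w(x)$ there. Taylor's formula now proves (5).

Combining (3), (5) and $Q/N\le1/3$ gives the decrease of every $f\in\mathcal F$. For $F^{1/2}$, we use $\sqrt{1+t}\le1+t/2$.

By (4), $c^Tx^+\ge v/2$. If $c^Ty'\ge c^Tx^+$, then convexity and (4) give
$$F(y')\ge F(y)\big(1+a(y)^Td/N\big)\ge F(y)(1-\beta\omega/N)>0.$$
In particular, $c^Tx^+>h_C(c)$. Combining this with (5) for $F$,
$$\Delta(x^+)\le\Delta(x)-\frac{2-\beta\omega}N+\frac{Q+9}{N^2}\le\Delta(x)-\frac{2-\beta\omega-\tau}N.$$
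If $\Delta(x)\ge\Delta_0/2$, the right-hand side is at most $\Delta(x)-\tau/N$ by Lemma 12. Otherwise it is at most $\Delta_0/2+2/N\le\Delta_0$. ∎

### 6.3 The whole run

*Proof of Theorem 7.* We show by induction that each $x_k$ is good and that $x_{k+1}$ arises from it by an optimal step.

The first iterate satisfies $c^Tx_0\ge\Lambda\ge|x_0|/\sqrt n$, and its point $y$ has $|y|\ge\Lambda$. Lemma 8(c) gives $\Delta(x_0)\le\Delta_1$, so $x_0$ is good.

Suppose that $x_0,\dots,x_k$ are good and are linked by optimal steps. Let $x^+$ be any maximizer of $c$ over the intersection of $P_0$ with the cuts generated at $x_k$ alone. For $i<k$ and $f\in\mathcal F$, Proposition 14 gives
$$f(x^+)\le\Big(1-\frac2{3N}\Big)^2f(x_i)\le\Big(1-\frac1N\Big)f(x_i).$$
By convexity, $\nabla f(x_i)^T(x^+-x_i)\le-f(x_i)/N$. This is exactly the cut of $f^N$ at $x_i$.

So every such $x^+$ satisfies all earlier cuts. The LP over $P_{k+1}$ therefore has the same maximizers as the LP with only the newest cuts, and $x_{k+1}$ arises from an optimal step.

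By Proposition 14,
$$\Delta(x_{k+1})\le\max\{\Delta_0,\ \Delta_1-(k+1)\tau/N\},\qquad|x_{k+1}|\ge c^Tx_{k+1}\ge2^{-k-1}\Lambda.$$
If $k+1\le k_0$, then $|x_{k+1}|\ge LR$. If $k+1\ge k_0$, then $\Delta(x_{k+1})\le\Delta_0$. In both cases $x_{k+1}$ is good.

The decrease of $F^{1/2}$ now gives
$$F(x_k)^{1/p}\le\sqrt n\,\Lambda\,e^{-k/(Np)}.$$
By Lemma 8(c), the error is at most $\varepsilon$ whenever $k\ge Np\log(16n^{3/2}\Lambda/\varepsilon^2)$. Since $|\mathcal F|$, $Np$ and $k_0+\log_2(LR)$ are polynomially bounded in $n$, the theorem follows. ∎

**Remark 15.** For convex $f\ge0$ and $N\ge2$, the function $f^N$ is never affine and nonconstant on a segment, since $f$ would be strictly concave there. By [20, Theorem 1], none of our cuts is supporting. Also, the sum of our constraints is a single differentiable convex function with the same zero set. For $C=C_*$, Theorem 3(a) shows that this aggregation destroys the guarantee.

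## 7 Concluding remarks

Choosing the representation, as proposed in [20], is enough to make the iteration count of Kelley's algorithm polynomial in the dimension on every normalized convex body, from a sufficiently large cube. The gauge does not achieve this. Under adversarial tie-breaking, neither does any other single constraint.

Theorem 7 is an existence result. Its exponent is large, the functions have no Slater point, and we give no efficient way to evaluate them. The starting cube has bounds of polynomial bit length, while Remark 4 only shows that some margin is necessary.

We leave open whether a cube of moderate size suffices, how few constraints are needed, and whether one constraint can be enough when ties are broken by a fixed rule.
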